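# A Direct Proof of the Conditional Treewidth Lower Bound for Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout and Bodlaender proved that, unless the Exponential Time Hypothesis (ETH) fails, no algorithm decides INFERENCE on arbitrary probabilistic networks in time $f(\mathbf G_M)\cdot\|\mathcal B\|^{o(t/\log t)}$. Here $\mathbf G_M$ is the moralised graph, $t$ is its treewidth, $f$ is computable, and variables may have any number of values. We prove this by one elementary reduction from 3SAT, which uses neither Marx's lower bound for constraint satisfaction nor the sparsification lemma. The proof also excludes the exponent $o(t)$, for arbitrary $f$. The ETH has recently been reported to be false, and we make no use of that result. The same construction gives the same lower bound under the $k\times k$ Clique Hypothesis, and a weaker bound under Weak ETH.

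## 1 Introduction

A probabilistic (or Bayesian) network $\mathcal B$ specifies a joint distribution by means of a directed acyclic graph and one table of conditional probabilities per node. The basic computational task is *inference*: finding the probability that a given node takes a given value. This task is NP-hard [3]. The junction tree method [11] solves it in time polynomial in $\|\mathcal B\|$ when the treewidth $t$ of the moralised graph is bounded, but the degree of the polynomial grows linearly with $t$.

Kwisthout and Bodlaender [9, Theorem 3.2] showed that this degree cannot be lowered to $o(t/\log t)$ unless the ETH fails, even if an extra factor depending on the graph is allowed; see also [10]. Their theorem concerns algorithms for arbitrary networks, with no bound on the number of values of a variable. They start from a theorem of Marx [13] on constraint satisfaction. They then translate a constraint satisfaction instance into a network, using a tree decomposition to control the treewidth.

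Simpler proofs of the sparse case of Marx's theorem are now available [4, 8]. They still need the sparsification lemma [7] and a routing argument. The shortest earlier route that we know starts instead from the lower bound of Chen et al. [2] for CLIQUE. In its textbook form [5, Theorem 14.21], one sparsifies a formula, reduces it to 3-COLOURING, and groups vertices to obtain a CLIQUE instance. That instance must then be encoded in a network. This route also avoids the logarithm, so we do not claim its removal as new. Table 1 compares the arguments. For the parameterised complexity of inference, see also Bodlaender, Donselaar and Kwisthout [1].

| Study | Problem | Ingredients | Exponent excluded under the ETH |
|---|---|---|---|
| Marx [13] | binary CSP, treewidth $t$ | sparsification, multicommodity flows | $o(t/\log t)$ |
| Kwisthout and Bodlaender [9] | inference, treewidth $t$ | Marx's theorem, treewidth-preserving reduction | $o(t/\log t)$ |
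| Karthik et al. [8] | binary CSP, $k$ constraints | sparsification, expander routing | $o(k/\log k)$ |
| Curticapean et al. [4] | colourful subgraphs, $k$ vertices, degree 3 | sparsification, 3-COLOURING, Beneš networks | $o(k/\log k)$ |
| Chen et al. [2], as proved in [5] | $k$-CLIQUE | sparsification, 3-COLOURING, grouping | $o(k)$ |
| this paper | inference, treewidth $t$ | grouping | $o(t)$ |

*Table 1: Related lower bounds and the ingredients of their proofs.*

We go from 3SAT to INFERENCE in one step. The point is that a single table can test any number of clauses over the same few groups of variables. The number of clauses is therefore irrelevant, and nothing has to be sparsified.

The devices we combine are known. Uniformly random roots feeding a chain of conjunctions come from Cooper's hardness proof [3]. Splitting variables into groups and listing their assignments is a standard technique [2, 16]. Handling 3-clauses by triples of groups appears in the reduction from MAX-3-SAT to hypercliques of Lincoln, Vassilevska Williams and Williams [12]. Keeping the number of groups constant is done in [8]. Our contribution is to combine these into a short proof that relies on no earlier hardness result.

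In October 2026, OpenAI and Anthropic announced $2^{o(n)}$-time algorithms for 3SAT; see the accounts in [14, 15]. Given those algorithms, any statement ending in "then the ETH fails" is true for reasons unrelated to inference. Our proof is independent of them. It is an explicit reduction, and it also yields lower bounds under two hypotheses that those algorithms leave open.

Section 2 fixes notation, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1 (probabilistic network).** A *probabilistic network* $\mathcal B=(\mathbf G,\Gamma)$ consists of a directed acyclic graph $\mathbf G=(\mathbf V,\mathbf A)$ and a set $\Gamma$ of tables. Each node is a variable with finitely many values. Its table lists its distribution for every combination of values of its parents. The joint distribution is the product of these conditional distributions.

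Table entries are rationals written in binary, and $\|\mathcal B\|$ is the length of the encoding of $\mathcal B$. The *moralised graph* $\mathbf G_M$ is the undirected graph on $\mathbf V$ in which two nodes are adjacent if one is a parent of the other or if they have a common child.

> INFERENCE
> **Instance:** A network $\mathcal B$, a node $V$, a value $v$ of $V$, and a rational $q\in[0,1]$.
> **Question:** Is $\Pr(V=v)\ge q$?

**Definition 2.2 (treewidth).** A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Each edge must lie within some bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. The *treewidth* $\mathrm{tw}$ of the graph is the least width of a tree decomposition.

We use the elementary fact that every clique lies within some bag.

A 3SAT instance is a conjunction of clauses over $n$ Boolean variables, with at most three literals per clause. Clauses are not repeated, so there are $O(n^3)$ of them. All algorithms are deterministic.

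## 3 Approach

The ETH [6] asserts that, for some $\varepsilon>0$, 3SAT cannot be decided in time $O(2^{\varepsilon n})$. We will cut the $n$ variables of a formula into $k$ blocks and build a network of size about $2^{3n/k}$ and treewidth about $k$, on a graph that depends on $k$ alone. Raising this size to a power $o(k)$ gives $2^{\varepsilon n}$, with $\varepsilon$ as small as we wish.

**Theorem 3.1 (Inference Lower Bound).** *Suppose that some algorithm decides every instance of* INFERENCE *in time*

$$f(\mathbf G_M)\cdot\|\mathcal B\|^{\,h(\mathrm{tw}(\mathbf G_M))},\tag{1}$$

*where $f$ is any function and $h\ge0$ satisfies $h(t)=o(t)$. Then for every $\varepsilon>0$, 3SAT can be decided in time $O(2^{\varepsilon n})$. That is, the ETH fails.*

The theorem of Kwisthout and Bodlaender is the special case in which $f$ is computable and $h(t)=o(t/\log t)$.

Our second theorem is not needed for the first. It involves the following two hypotheses.

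- Szeider's *$k\times k$ Clique Hypothesis* (see [15, Section 1.1]) concerns graphs whose vertices form an $n\times n$ array. It asserts that no $2^{o(n\log n)}$-time algorithm decides whether there is a clique with one vertex in each row.
- *Weak ETH* (see [14]) asserts that there is no $\delta>0$ for which 3SAT can be decided in time $O(2^{n^{1-\delta}})$.

**Theorem 3.2 (Other Hypotheses).** *Suppose that some algorithm decides every instance of* INFERENCE *in time (1), with $h\ge 0$.*

*(a) If $h(t)=o(t)$, then the $k\times k$ Clique Hypothesis fails.*

*(b) If $f(\mathbf G_M)=2^{O(|\mathbf V|^a)}$ and $h(t)=O(t^{1-\gamma})$, for an integer $a\ge1$ and a constant $0<\gamma<1$, then Weak ETH fails.*

Szeider derived the analogue of part (a) for CLIQUE, with computable $f$; see [15].

## 4 Complexity of Inference

Let $\varphi$ be a 3SAT instance with $n$ variables, and let $3\le k\le n$. Partition the variables into $k$ non-empty blocks, each of size at most $\lceil n/k\rceil$. Let $T_1,\dots,T_m$, where $m=\binom k3$, be the three-element subsets of $\{1,\dots,k\}$ in lexicographic order. Let $\varphi_j$ be the conjunction of those clauses whose variables all lie in the blocks indexed by $T_j$; an empty conjunction is true. Every clause meets at most three blocks, so

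$$\varphi\equiv\varphi_1\wedge\dots\wedge\varphi_m .$$

The network $\mathcal B_{\varphi,k}$ has two kinds of node.

- **Roots $X_1,\dots,X_k$.** The root $X_i$ is uniformly distributed over the truth assignments to block $i$.
- **A chain $A_1,\dots,A_m$.** The parents of $A_j$ are the three roots $X_i$ with $i\in T_j$ and, if $j>1$, the node $A_{j-1}$. The value of $A_j$ is determined by its parents. It is TRUE if the values of the three roots satisfy $\varphi_j$ and, when $j>1$, also $A_{j-1}=\text{TRUE}$. Otherwise it is FALSE.

For example, take $k=4$, blocks $\{z_1,z_2\},\{z_3,z_4\},\{z_5,z_6\},\{z_7,z_8\}$, and the four clauses

$$C_1=z_1\vee\neg z_3\vee z_5,\quad C_2=\neg z_2\vee z_4\vee z_6,\quad C_3=z_1\vee z_2\vee\neg z_7,\quad C_4=z_4\vee\neg z_5\vee z_8 .$$

Each root has four values, and the chain is as follows. Adding clauses would change the last column but not the graph.

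| Node | Parents | TRUE exactly when |
|---|---|---|
| $A_1$ | $X_1,X_2,X_3$ | $C_1\wedge C_2$ |
| $A_2$ | $A_1,X_1,X_2,X_4$ | $A_1\wedge C_3$ |
| $A_3$ | $A_2,X_1,X_3,X_4$ | $A_2\wedge C_3$ |
| $A_4$ | $A_3,X_2,X_3,X_4$ | $A_3\wedge C_4$ |

**Theorem 4.1.** *There is an absolute constant $c$ such that, for all $\varphi$ and $k$ as above:*

*(i) $\varphi$ is satisfiable if and only if $\Pr(A_m=\mathrm{TRUE})\ge2^{-n}$;*

*(ii) the moralised graph $\mathbf H_k$ of $\mathcal B_{\varphi,k}$ depends only on $k$, and its treewidth $t_k$ satisfies $k-1\le t_k\le k+1$;*

*(iii) the instance $(\mathcal B_{\varphi,k},A_m,\mathrm{TRUE},2^{-n})$ has size at most $S=n^c\,2^{3n/k}$ and can be written down in time $S$.*

*Proof.* (i) Together the roots form a uniformly random assignment to the $n$ variables. By induction, $A_j$ is TRUE exactly when this assignment satisfies $\varphi_1\wedge\dots\wedge\varphi_j$. Hence $\Pr(A_m=\text{TRUE})$ is $2^{-n}$ times the number of satisfying assignments of $\varphi$.

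(ii) The arcs were defined in terms of $k$ alone. Arrange the bags $\{X_1,\dots,X_k,A_{j-1},A_j\}$, for $j=1,\dots,m$, along a path, omitting $A_0$. Each node shares a bag with all its parents, so every edge of $\mathbf H_k$ lies within a bag. Each node occurs in consecutive bags. Thus $t_k\le k+1$. Any two roots have a common child, so the roots form a clique and $t_k\ge k-1$.

(iii) There are $k+m\le n^3$ tables. Each has at most $4\cdot2^{3\lceil n/k\rceil}\le32\cdot2^{3n/k}$ entries. An entry is either the reciprocal of a power of two not exceeding $2^n$, or a 0 or 1 found by evaluating $O(n^3)$ clauses. So each entry takes time polynomial in $n$ to write down, as do the graph and the threshold. ∎

*Proof of Theorem 3.1.* Let $P_k$ be the procedure that builds the instance of Theorem 4.1 and runs the assumed algorithm on it. By (i), $P_k$ decides whether $\varphi$ is satisfiable. By (ii) and (iii), it takes time at most

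$$S+f(\mathbf H_k)\cdot S^{\,h(t_k)},\qquad\text{where } S=n^c\,2^{3n/k}.\tag{2}$$

Let $\varepsilon>0$. Since $k-1\le t_k\le k+1$ and $h(t)=o(t)$, we can fix $k\ge3$ such that $3/k<\varepsilon$ and $3h(t_k)/k<\varepsilon$. Now $f(\mathbf H_k)$ and $h(t_k)$ are constants, so (2) is $O(2^{\varepsilon n})$. Formulas with fewer than $k$ variables are decided by brute force. ∎

This completes the proof of the main theorem.

**Remark 4.2.** One can also obtain a single $2^{o(n)}$-time algorithm. Run $P_3,\dots,P_n$ in an interleaved fashion and return the first answer. If the fastest of them takes time $\tau$, this takes time $(n\tau)^{O(1)}$, which is $O(2^{\varepsilon n})$ for every $\varepsilon>0$.

*Proof of Theorem 3.2.* (a) Apply the construction with the $n$ rows in place of the $n$ variables. The root $X_i$ now chooses, uniformly, one vertex from each row of block $i$. The condition $\varphi_j$ says that the vertices chosen by the three roots indexed by $T_j$ are pairwise adjacent.

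Any two rows lie in the blocks of some $T_j$. So the required clique exists if and only if $\Pr(A_m=\text{TRUE})\ge n^{-n}$. The moralised graph is again $\mathbf H_k$, and each table has at most $4n^{3\lceil n/k\rceil}$ entries. Hence (2) holds with $S=n^{c'}n^{3n/k}$ for an absolute constant $c'$. Choosing $k$ as before gives time $O(n^{\varepsilon n})$ for any $\varepsilon>0$. Interleaving as in Remark 4.2 gives one algorithm with running time $2^{o(n\log n)}$.

(b) For large $n$, run $P_k$ on a 3SAT instance with $k=\lceil n^{1/(6a)}\rceil$. The network has at most $k^3$ nodes, so $f(\mathbf H_k)=2^{O(\sqrt n)}$. Also $S=2^{O(n/k)}$ and $h(t_k)=O(k^{1-\gamma})$. The logarithm of (2) is therefore

$$O\big(\sqrt n+n/k^{\gamma}\big)=O\big(n^{1-\gamma/(6a)}\big).$$

So 3SAT can be decided in time $O(2^{n^{1-\delta}})$ with $\delta=\gamma/(12a)$. ∎

## 5 Conclusion

The conditional lower bound of Kwisthout and Bodlaender follows from a network with $k$ roots and one chain of tests. The proof needs only a count of table entries and an explicit path of bags.

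Like their theorem, ours concerns algorithms that handle arbitrary networks. It does not give a bound for every class of graphs of unbounded treewidth, as Marx's theorem does for constraint satisfaction. Also like theirs, it needs variables with many values. This is unavoidable for bounds of the form (1) with unrestricted $f$: if the number of values is bounded, summing over all joint assignments takes time $2^{O(|\mathbf V|)}\|\mathcal B\|^{O(1)}$.

## References

[1] H. L. Bodlaender, N. Donselaar, and J. Kwisthout. Parameterized completeness results for Bayesian inference. In *Proceedings of PGM 2022*, PMLR 186, pages 145–156, 2022.

[2] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

[3] G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393–405, 1990.

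[4] R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? arXiv:2410.02606, 2024.

[5] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[6] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[8] Karthik C. S., D. Marx, M. Pilipczuk, and U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. In *Proceedings of SOSA 2024*. arXiv:2311.05913.

[9] J. Kwisthout and H. L. Bodlaender. Conditional lower bounds on the complexity of probabilistic inference. Technical Report UU-CS-2009-018, Utrecht University, 2009.

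[10] J. Kwisthout, H. L. Bodlaender, and L. C. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *Proceedings of ECAI 2010*, pages 237–242, 2010.

[11] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society, Series B*, 50(2):157–224, 1988.

[12] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *Proceedings of SODA 2018*. arXiv:1712.08147.

[13] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[15] H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080, 2026.

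[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
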